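# Optimal Regret Exponents for Distributed Learning in Non-Monotone Stochastic Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex aggregative games played repeatedly over a time-varying network with noisy gradients and no monotonicity condition. For this model, Lei, Yi and Li state an $O(\sqrt K)$ bound on the cumulative equilibrium gap after $K$ rounds. We show that no algorithm attains that bound in general, and we determine what is attainable under their assumptions. For an $m$-dimensional aggregate, we give a distributed algorithm with expected cumulative Nash gap $O(K^{(m+1)/(m+2)})$ and expected cost regret $O(\sqrt K)$. The exponent depends neither on the number of players nor on the strategy dimensions. For every $m\ge3$ we prove a lower bound that matches up to logarithmic factors, even for three players and centralized algorithms. The algorithm also has sublinear variational regret, and its time-averaged distance to the set of Nash equilibria vanishes almost surely.

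**Key Words:** Aggregative Games, Non-monotone Games, Distributed Learning, Minimax Regret

## 1 Introduction

In markets, congested networks and power grids, an agent's cost often depends on the others only through a few totals. Such aggregative games suit distributed computation, since agents need to agree on those totals and not on the whole strategy profile.

Learning in these games can be judged in two ways. Cost regret compares a player with its best fixed strategy. A cumulative gap compares it with a best deviation chosen anew in each round, and is sublinear only if most played profiles are approximate Nash equilibria (NE). Lei, Yi and Li [1, Theorem 1 and Corollary 1] state $O(\sqrt K)$ bounds of both kinds for general convex aggregative games. Their argument for the second kind, which they call variational regret, keeps the comparator fixed across rounds and so does not prove the claim.

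The distributed convergence results closest to [1] assume strict monotonicity [2], strong monotonicity [3] or monotonicity [4]. Recent gap bounds under noise, such as [5], also assume monotonicity. For general-sum aggregative Markov games, [6] obtains coarse correlated equilibria.

Without monotonicity, Kakade and Foster [7] and Foster and Hart [8] reach approximate NE in most rounds through a public forecast defined by a fixed point. The dimension of that forecast grows with the game. Grid search over the aggregate is used in [9, 10] for known games in which each player has small influence. Our algorithm combines the public fixed point of [7] with the idea of Hazan and Megiddo [11] of running one learner per cell of a context space. The exponent $(m+1)/(m+2)$ appears in [11] for adversarial contexts.

Here the players generate the contexts, so optimality needs a different argument. Finding an $\varepsilon$-fixed point in dimension $m$ takes only $\Theta(\varepsilon^{-(m-1)})$ exact queries [12], whereas we must force about $\varepsilon^{-m}$. Our construction borrows path embedding from [13], butterfly routing and edge deletion from [14], and a rarely informative oracle from [15].

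Our contributions are as follows.

1) We give a distributed algorithm with cumulative Nash gap $O(K^{(m+1)/(m+2)})$ and cost regret $O(\sqrt K)$ for every game allowed in [1].
2) We prove that its variational regret is $o(K)$, and that no rate is possible under these assumptions alone. Explicit rates follow when gradients are Lipschitz in the player's own strategy.
3) We prove that the exponent is optimal for all $m\ge3$. To our knowledge, this is the first minimax exponent for learning NE in general convex aggregative games.

Section 2 describes the model. Section 3 presents the algorithm and results, Section 4 proves them, and Section 5 lists what remains open.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\Pi_Y$ is the projection onto $Y$. The all-ones vector is $\mathbf 1$, and the $e_k$ are the coordinate vectors. Vector inequalities, $\lfloor\cdot\rfloor$ and the truncation $\operatorname{clip}$ to $[-1,1]$ act entrywise.

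## 2 Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$. Its cost is $f_i(x_i,\sigma(x))=\mathbb E[\psi_i(x_i,\sigma(x);\xi_i)]$, where $\sigma(x)=\sum_jh_j(x_j)\in\mathbb R^m$. Put $X=\prod_iX_i$ and
$$s_i(x)=\sum_{j\ne i}h_j(x_j),\qquad \ell_i(x_i,s)=f_i(x_i,h_i(x_i)+s).$$
Let $F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\nabla h_i(x_i)\nabla_zf_i(x_i,z)$ and $\phi_i(x)=F_i(x_i,\sigma(x))$. Then $\nabla_{x_i}\ell_i(x_i,s)=F_i(x_i,h_i(x_i)+s)$.

In round $k$, the profile $x_k$ is played and messages travel along the edges of a digraph $\mathcal G_k$. No player observes the aggregate.

### 2.2 Assumptions

The following conditions are implied by Assumptions 1–4 of [1].

**Assumption 1.** *The union of any $B$ consecutive graphs $\mathcal G_k$ is strongly connected.*

**Assumption 2.** *Each $X_i$ is convex and compact, and $f_i,h_i$ are continuously differentiable. The function $\ell_i(\cdot,s_i(x))$ is convex for every $x\in X$.*

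**Assumption 3.** *Each $h_i$ is Lipschitz. Each $F_i(x_i,\cdot)$ is Lipschitz on compact sets, uniformly in $x_i$.*

**Assumption 4.** *An oracle call at $(x_i,z)$ draws a fresh $\xi_i$ and returns $q_i(x_i,z;\xi_i)$, defined like $F_i$ with $\psi_i$ in place of $f_i$. It has mean $F_i(x_i,z)$ and bounded variance.*

Fix the following positive constants, assumed known to the players:

- $H\ge\sum_j\max_{X_j}\|h_j\|_\infty$, with $Q=[-H,H]^m$;
- $D\ge\max_i\operatorname{diam}X_i$;
- $L$, a Lipschitz constant of every $F_i(x_i,\cdot)$ on $2Q$;
- $\Gamma$, with $\mathbb E\|q_i\|^2\le\Gamma^2$ on $X_i\times2Q$.

The Nash gap and the variational gap of player $i$ are
$$\Delta_i(x)=\ell_i(x_i,s_i(x))-\min_{u\in X_i}\ell_i(u,s_i(x)),\qquad G_i(x)=\max_{u\in X_i}\langle\phi_i(x),x_i-u\rangle .$$
Convexity gives $0\le\Delta_i\le G_i$. The sums $\Delta=\sum_i\Delta_i$ and $G=\sum_iG_i$ are continuous and vanish exactly on the nonempty set $X^*$ of NE. Define
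$$\mathrm{NR}_K=\sum_{k=1}^K\Delta(x_k),\quad \mathrm{VR}_K=\sum_{k=1}^KG(x_k),\quad R_{i,K}=\max_{u\in X_i}\sum_{k=1}^K\langle\phi_i(x_k),x_{i,k}-u\rangle .$$
We call $\mathrm{NR}_K$ the Nash regret. The quantity $\mathrm{VR}_K$ is the variational regret of [1], and $R_{i,K}$ bounds the cost regret of player $i$ against its rivals' actual play.

## 3 Algorithm Design and Main Results

Each player learns a response to every possible rival aggregate. The network then plays an approximate fixed point of these responses.

### 3.1 Response Maps

Given an integer $T\ge1$, set
$$M=\lfloor T^{1/(m+2)}\rfloor,\qquad \alpha=\frac{D}{\Gamma\sqrt T},\qquad \varepsilon=\frac{H}{2N\sqrt T}.$$
Divide $Q$ into $M^m$ equal cubes, and let $V$ be the set of their centers. Let $w_v$, $v\in V$, be the products of the one-dimensional linear interpolation weights, extended constantly beyond the outermost centers. They form a Lipschitz partition of unity on $Q$, and $w_v(s)>0$ implies $\|s-v\|_\infty\le2H/M$.

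Player $i$ stores $p_i\in[0,1]$ and points $y_{i,\circ},\,y_{i,v}\in X_i$ for $v\in V$. Its response is
$$y_i(s)=p_iy_{i,\circ}+(1-p_i)\bar y_i(s),\qquad \bar y_i(s)=\sum_vw_v(s)y_{i,v}.$$

To communicate it, the player picks a finite set $S_i\subset Q$ such that every $s\in Q$ has some $s'\in S_i$ with
$$\|s-s'\|_\infty\le\varepsilon,\qquad \|h_i(y_i(s))-h_i(y_i(s'))\|_\infty\le\varepsilon/2.\tag{1}$$
Its *table* lists the pairs $(s',\hat h)$, where $s'\in S_i$ and $\hat h$ is $h_i(y_i(s'))$ rounded to $\varepsilon\mathbb Z^m$. A choice of one pair $(\hat s_i,\hat h_i)$ from each table is *consistent* if
$$\Big\|\hat s_i-\sum_{j\ne i}\hat h_j\Big\|_\infty\le N\varepsilon\quad\text{for all }i.\tag{2}$$

### 3.2 Distributed Learning Algorithm

Block $t\ge0$ consists of rounds $tNB+1,\dots,(t+1)NB$. For $T=1,2,4,\dots$, blocks $T,\dots,2T-1$ form an *epoch* with the parameters above. Each epoch starts from arbitrary stored values.

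---

**Algorithm 1** Distributed Learning via Response Maps

In block 0, play arbitrarily and circulate the tables for block 1. In each later block, player $i$ proceeds as follows.

**Agreement.** Take the lexicographically first consistent choice. Play $x_i=y_i(\hat s_i)$ throughout the block.

**Response Update.** In the first round, obtain $g=q_i(x_i,h_i(x_i)+\hat s_i;\xi_i)$ and update simultaneously:
$$\begin{aligned}
y_{i,\circ}&\leftarrow\Pi_{X_i}(y_{i,\circ}-\alpha g),\\
y_{i,v}&\leftarrow\Pi_{X_i}\big(y_{i,v}-\alpha M^{m/2}w_v(\hat s_i)g\big),\\
p_i&\leftarrow\Pi_{[0,1]}\big(p_i-\alpha D^{-2}\langle g,y_{i,\circ}-\bar y_i(\hat s_i)\rangle\big).
\end{aligned}$$

**Communication.** In the remaining rounds, send the table for the next block to all neighbors and forward the tables received.

---

**Remark 1.** The algorithm needs more communication and computation than that of [1]. For fixed $m$ and problem constants, both are polynomial in $N$ and $T$. Indeed, $S_i$ can be a grid of size $O((NT)^m)$. Once the lattice point $\sum_j\hat h_j$ is guessed, (2) separates across players, and a dynamic program over partial sums finds the choice. If $h_i$ is affine, its table is determined by $p_i$ and the images of the stored points under $h_i$, at most $2^m+1$ of which change per update.

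### 3.3 Main Results

Let $\gamma=\frac{m+1}{m+2}$ and $C_0=D(\Gamma+\sqrt m\,LH)$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies, for every $i$ and $K$,*
$$\mathbb E\sum_{k=1}^K\Delta_i(x_k)\le E_K:=22\,C_0(NB)^{\frac1{m+2}}K^{\gamma},\qquad \mathbb E[R_{i,K}]\le12\,C_0\sqrt{NBK}.$$

**Corollary 1.** *If, in addition, each $\nabla_{x_i}\ell_i(\cdot,s_i(x))$ is $\beta$-Lipschitz, then*
$$\mathbb E[\mathrm{VR}_K]\le N\big(E_K+D\sqrt{2\beta KE_K}\big)=O\big(K^{1-\frac1{2m+4}}\big).$$
*For costs linear in the player's own strategy ($\beta=0$), the bound is $O(K^\gamma)$.*

Both are proved in Section 4.2. Our lower bounds apply to every *learning rule*. By this we mean a possibly randomized and centralized procedure that knows all $X_i,h_i$ and makes at most one oracle call per player per round, at points of its choice.

**Theorem 2.** *(a) Under Assumptions 1–4, Algorithm 1 has $\mathbb E[\mathrm{VR}_K]=o(K)$, and almost surely*
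$$\frac{\mathrm{VR}_K}K\to0,\qquad\frac1K\sum_{k=1}^K\operatorname{dist}(x_k,X^*)\to0.$$
*(b) For every learning rule and every positive sequence $b_K=o(K)$, some game satisfying Assumptions 1–4 has $\mathbb E[\mathrm{VR}_K]/b_K\to\infty$.*

**Theorem 3.** *For each $m\ge3$ there are constants $c_m,C_m>0$ with the following property. For every sufficiently large $K$ and every learning rule, some three-player game satisfying Assumptions 2–4 has*
$$\mathbb E[\mathrm{VR}_K]=\mathbb E[\mathrm{NR}_K]\ge c_m\frac{K^{\gamma}}{(\log K)^{21}}.$$
*In this game every $\ell_i(\cdot,s)$ is linear. The constants $D,H,L,\Gamma$, the variances, and global Lipschitz constants of $h_i$ and $F_i$ are at most $C_m$.*

These are proved in Sections 4.3 and 4.4. Thus, for $m\ge3$, $\gamma$ is the minimax exponent of the Nash regret. It is also that of the variational regret when $\beta=0$.

**Remark 2.** Run the algorithm of [1] on these games, with Euclidean regularizers and uniform weights on the complete graph. The constants in [1, (16)] then depend only on $m$, so Theorem 3 shows that this inequality is false. The fixed-comparator sum considered in its proof is at most $\sum_iR_{i,K}$, for which Theorem 1 retains the order $\sqrt K$.

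## 4 Proof of Main Results

### 4.1 Preliminary Results

**Lemma 1.** *Algorithm 1 is well defined. In each block of the epoch of length $T$, the played profile satisfies $\|\hat s_i-s_i(x)\|_\infty\le H/\sqrt T$.*

**Proof.** By Assumption 1, a table reaches a new player every $B$ rounds until all have it. Since $(N-1)B\le NB-1$, all players begin the next block with the same tables.

The continuous map $(s_i)_i\mapsto\big(\sum_{j\ne i}h_j(y_j(s_j))\big)_i$ sends $Q^N$ into itself, so it has a fixed point by Brouwer's theorem. Replacing its components by the points in (1) gives (2). Finally, any consistent choice has $\|\hat s_i-s_i(x)\|_\infty\le N\varepsilon+N\varepsilon/2\le H/\sqrt T$. □

We also use the online gradient inequality of [16].

**Lemma 2.** *If $Y$ is convex and compact and $y_{t+1}=\Pi_Y(y_t-ag_t)$ starts in $Y$, then for all $u\in Y$,*
$$\sum_t\langle g_t,y_t-u\rangle\le\frac{(\operatorname{diam}Y)^2}{2a}+\frac a2\sum_t\|g_t\|^2.$$

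**Proposition 1.** *Let $t$ range over an initial segment of the epoch of length $T$, and let $x^t$ be the profile of block $t$. Then*
$$\mathbb E\sum_t\Delta_i(x^t)\le6C_0T^\gamma,\qquad \mathbb E\max_{u\in X_i}\sum_t\langle\phi_i(x^t),x_i^t-u\rangle\le3C_0\sqrt T.$$

**Proof.** Let $g_t$ be the oracle answer and $W=\frac{D^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|^2$, so that $\mathbb EW\le D\Gamma\sqrt T$. Lemma 2 applied to $p_i$, with comparators 1 and 0, gives
$$\sum_t\langle g_t,x_i^t-y^t_{i,\circ}\rangle\le W,\qquad\sum_t\langle g_t,x_i^t-\bar y_i^t(\hat s_i^t)\rangle\le W.$$
Apply it also to the stored points, using $\sum_vw_v^2\le1$. For all $u,u_v\in X_i$ we obtain
$$\sum_t\langle g_t,x_i^t-u\rangle\le2W,\qquad\sum_{t,v}w_v(\hat s_i^t)\langle g_t,x_i^t-u_v\rangle\le2M^{m/2}W.\tag{3}$$
Write $g_t=\phi_i(x^t)+d_t+\zeta_t$, where $\zeta_t$ is a martingale difference with $\mathbb E\|\zeta_t\|^2\le\Gamma^2$. By Lemma 1, $\|d_t\|\le\sqrt mLH/\sqrt T$.

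For the first bound, let $u_v$ minimize $\ell_i(\cdot,v)$ over $X_i$. Integrating the gradient along a segment shows that $s\mapsto\ell_i(u_v,s)-\ell_i(u,s)$ is $LD$-Lipschitz on $Q$. It is nonpositive at $v$. Together with convexity at the true aggregate, this gives
$$\Delta_i(x^t)\le\langle\phi_i(x^t),x_i^t-u_v\rangle+LD\|s_i(x^t)-v\|.$$
Average with the weights $w_v(\hat s_i^t)$ and sum over $t$. The $u_v$ are deterministic, so the terms in $\zeta_t$ have mean zero. By (3),
$$\mathbb E\sum_t\Delta_i(x^t)\le2D\Gamma\sqrt{M^mT}+\sqrt mLDH\Big(\frac{2T}M+2\sqrt T\Big)\le6C_0T^\gamma,$$
where we used $\frac12T^{1/(m+2)}\le M\le T^{1/(m+2)}$.

For the second bound, fix $u_0\in X_i$. The sum $\sum_t\langle\zeta_t,x_i^t-u_0\rangle$ has mean zero, and $\mathbb E\max_u\langle\sum_t\zeta_t,u-u_0\rangle\le D\Gamma\sqrt T$. Hence (3) gives the bound $(3D\Gamma+\sqrt mLDH)\sqrt T$. □

### 4.2 Proof of Theorem 1 and Corollary 1

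Every epoch begun by round $K$ has $T\le K/(NB)$. Summing over these epochs gives $\sum T^a\le3.5\,(K/(NB))^a$ for $a\ge1/2$. Each block has $NB$ rounds, and a single round contributes at most $D\Gamma\le C_0$ to either regret.

For the Nash gap, complete the last block, which can only increase the sum. Proposition 1 bounds the contribution of the epochs by $21C_0(NB)^{1-\gamma}K^\gamma$. Block 0 adds at most $C_0\min\{K,NB\}\le C_0(NB)^{1-\gamma}K^\gamma$.

For $R_{i,K}$, the complete blocks within epochs contribute at most $10.5\,C_0\sqrt{NBK}$. The other rounds add at most $C_0\min\{K,2NB\}\le C_0\sqrt{2NBK}$. This proves Theorem 1.

For the corollary, move a fraction $\theta\in[0,1]$ of the way from $x_i$ to the maximizer defining $G_i$. Smoothness gives $\Delta_i\ge\theta G_i-\beta D^2\theta^2/2$. Optimizing $\theta$ yields $G_i\le\Delta_i+D\sqrt{2\beta\Delta_i}$. Now sum and apply Cauchy–Schwarz. □

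### 4.3 Proof of Theorem 2

(a) Theorem 1 gives $\sum_j2^{-j}\mathbb E[\mathrm{NR}_{2^j}]<\infty$. Since $\mathrm{NR}_K$ is nondecreasing, $\mathrm{NR}_K/K\to0$ almost surely, as well as in mean. Let $\varphi$ be $G$ or $\operatorname{dist}(\cdot,X^*)$. For each $a>0$, $\Delta$ is bounded away from zero on the compact set $\{\varphi\ge a\}$. Hence $\varphi\le a+C_a\Delta$ on $X$ for some $C_a$. Average over rounds, let $K\to\infty$, and then let $a\to0$.

(b) Choose an odd, continuous, nondecreasing $w:\mathbb R\to[-1,1]$ with $w(e^{-3K})\ge\sqrt{b_K/K}$ for large $K$. Take one player with $X=[-1,1]$, $h=0$ and gradient $w(x-\theta)$, where $|\theta|\le1/2$. The oracle adds standard Gaussian noise. Then $G(x)\ge|w(x-\theta)|/2$.

Let $A_{K,\theta}$ be the event that one of $x_1,\dots,x_K$ lies within $e^{-3K}$ of $\theta$. Let $\mathbb P_\circ$ be the law of the run when the oracle returns pure noise. Over $K$ calls, the likelihood ratio $d\mathbb P_\theta/d\mathbb P_\circ$ has second moment at most $e^K$. By Cauchy–Schwarz,
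$$\int\mathbb P_\theta(A_{K,\theta})\,d\theta\le e^{K/2}\Big(\int\mathbb P_\circ(A_{K,\theta})\,d\theta\Big)^{1/2}\le\sqrt{2K}\,e^{-K}.$$
This is summable, so $\mathbb P_\theta(A_{K,\theta})\to0$ for some $\theta$. For that game, $\mathbb E[\mathrm{VR}_K]\ge(\frac12-o(1))\sqrt{Kb_K}$. □

### 4.4 Proof of Theorem 3

We hide a directed graph in the game. Player 1 stores its outgoing edges and player 2 its incoming edges, each indexed by the rival aggregate. Player 3 forces the difference of these two aggregates onto a curve that passes through all edge offsets. The two records of an edge then cancel, and approximate equilibria occur only at the start of a hidden path.

Symbols introduced below are local to this subsection. Constants in $O(\cdot)$ depend only on $m$, and $K$ is large.

**Step 1: A search problem.** Let $S$ be the least power of two with $S^{m+2}\ge K$, and let $d=m\log_2S$. Draw a uniform permutation $\pi$ of $\{0,1\}^d$. For $p\ne0$, the *route* of $p$ visits the nodes $(l,w_l)$, $0\le l\le d$, where $w_l$ takes its first $l$ bits from $\pi(p)$ and the rest from $p$.

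Call $\pi$ *good* if no node is on more than $d$ routes. A given node is on at least $d$ routes with probability at most $\binom{2^l}d2^{-ld}\le1/d!$. There are $(d+1)2^d$ nodes, so $\pi$ is good with probability $1-o(1)$.

Split a string $w$ into $m$ binary numbers to obtain $\iota(w)\in\{0,\dots,S-1\}^m$. The points
$$[l,w,i]=\iota(w)+3S(dl^2+i-d^3-d-1)\mathbf 1,\qquad1\le i\le d,$$
are distinct and at most $-\mathbf 1$. For good $\pi$, define a digraph on $\mathbb Z^m$ as follows.

- Each route becomes a path. It uses $[l,w,i]$ if it is the $i$th route through $(l,w)$ in lexicographic order.
- For every $w$, there is an edge $[d,w,1]\to[0,w,1]$.
- There is an edge from $[0,0,1]$ to the origin.

The origin has only an incoming edge, and $v^*=[d,\pi(0),1]$ has only an outgoing edge. Every other non-isolated vertex has one of each.

List the vectors $-3Sd^3\mathbf 1$, $0$, $3S(d^3+d)\mathbf 1$ and
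$$3Si\mathbf 1+\theta\,\iota(e_{l+1}),\qquad0\le l<d,\quad2dl<i<2d(l+1),\quad\theta\in\{-1,0,1\}.$$
This list is independent of $\pi$ and contains every edge offset. Since $i$ determines $l$, it is totally ordered entrywise. Write it as
$$o_{-1}\le o_0=0\le o_1\le\dots\le o_J,\qquad J=\Theta(d^2).$$
An edge $v\to v+o_j$ has *type* $j$, which is never 0. A *question* at $v$ returns the types of the edges entering and leaving $v$.

**Lemma 3.** *Let $\pi$ be uniform among good permutations. A procedure that asks $o(2^d/d)$ questions in expectation finds $v^*$ with probability at most $\frac12+o(1)$.*

**Proof.** A question can be answered by listing the pairs $(p,\pi(p))$ routed through at most three nodes. This exposes at most $3d$ routes.

Choose $q\ne0$ uniformly and independently, and rerun the procedure with the same randomness and with route $q$ omitted from all lists. An undefined run counts as a failure. The runs agree unless the first exposes route $q$, which has probability $o(1)$.

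For unconditioned $\pi$, the data of the second run are invariant under exchanging $\pi(0)$ and $\pi(q)$. That run therefore identifies $\pi(0)$ with probability at most $1/2$. Conditioning on goodness changes this by $o(1)$. □

**Step 2: Periodic coordinates.** Define *stations* $r_j=100m(j+2)$ for $-1\le j\le J$, and set
$$r_*=r_J+100,\qquad P=4r_*=\Theta(d^2),\qquad\delta=P^{-2},\qquad R=P^2Sd^3.$$
The symbol $\approx$ denotes equality up to $O(1/P)$.

For $-1\le j<J$ and $1\le k\le m$, call $[r_j+100k-50,\;r_j+100k-49]$ a *leg of direction $k$*. Choose a smooth, entrywise nondecreasing curve $c:\mathbb R\to\mathbb R^m$ with
$$c(r_j)=P(o_j-o_J)$$
that is locally constant off the legs and changes only its $k$th entry on a leg of direction $k$. Then $c\le0$, and $c\in P\mathbb Z^m$ off the legs. We may take $c$ and $c'$ to be $O(R/P)$.

For $y\in\mathbb R^m$, define the invertible linear map $\Xi y=(\rho(y),\varsigma(y),\nu(y))$ by
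$$\rho=y_2,\qquad\varsigma=\tfrac12(y_3-y_1),\qquad\nu=(y_1+y_3-2y_2,\;y_4-y_2,\dots,y_m-y_2).$$
The plane $\Lambda(r,u)=r\mathbf 1+u(e_3-e_1)$ satisfies $\Xi\Lambda(r,u)=(r,u,0)$. Let $\operatorname{dist}_\delta$ denote distance in the norm $\max\{|\rho|,|\varsigma|,\|\nu\|_\infty/\delta\}$, which is at least $\|y\|_\infty/3$.

Put
$$\kappa^1(y)=(y_2,y_3-y_2),\quad\kappa^2(y)=\tfrac12(y_1+y_3,y_3-y_1),\quad\kappa^k(y)=(y_2,y_2-y_1)\ \ (k\ge3).$$
Each $\kappa^k$ ignores $y_k$ and sends $\Lambda(r,u)$ to $(r,u)$. Let $\bar y_k=\operatorname{dist}(y_k,P\mathbb Z)$. Choose a 1-Lipschitz partition of unity $\chi_1,\dots,\chi_m$ on $\mathbb R$ with $\chi_k=1$ within distance 20 of every leg of direction $k$. Define
$$\kappa(y)=(\kappa_1(y),\kappa_2(y))=\sum_k\chi_k\big(\operatorname{median}(\bar y_1,\bar y_2,\bar y_3)\big)\,\kappa^k(\bar y).$$
This map is $P\mathbb Z^m$-periodic and $O(P)$-Lipschitz, with $0\le\kappa_1\le P/2$.

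**Lemma 4.** *Let $y\in P\mathbb Z^m+\Lambda(r,u)$, where $10\le r\le r_*+10$ and $|u|\le4$. If $|t-r|\le5$, then $\kappa(y)=\kappa(y\pm c(t))=(r,u)$.*

**Proof.** We have $\bar y=\Lambda(r,u)$, so $\kappa(y)=(r,u)$. For $t$ off the legs, use periodicity. On a leg of direction $k$, the shift changes only entry $k$ modulo $P$. The median stays within 4 of $r$, so $\chi_k=1$, and $\kappa^k$ ignores the change. □

**Step 3: Encoding the graph.** For a set $I$ of station indices, let $Z_I\subset\mathbb R^2$ be the zero set of
$$\mu_I(r,u)=\max\Big\{|u|-1,\ \max_{j\in I}(1-|r-r_j|)\Big\}.$$
In the window $|r-r_j|\le20$, the set $Z_I$ has two components at distance 2. If $j\notin I$, they are the lines $u=\pm1$. If $j\in I$, they are two U-turns, closed by the segments $r=r_j\pm1$, $|u|\le1$.

If $v$ has an outgoing edge of type $j$, let $I_v$ consist of $j$, together with 0 when $v$ also has an incoming type of the same sign. Give the origin a formal outgoing type $J+1$, with $r_{J+1}=r_*+2$, and there set $I_v=\{0\}$. For outgoing type $j$ and incoming type $j'$, define the *arcs*
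$$\begin{aligned}
A_v^1&=\{(r,u)\in Z_{I_v}:\ r\text{ between }r_0\text{ and }r_j,\ ju\ge0\},\\
A_v^2&=\{(r,u)\in Z_{\{j'\}\cup(I_v\cap\{0\})}:\ r\text{ between }r_0\text{ and }r_{j'},\ j'u\le0\}.
\end{aligned}$$
Sets attached to missing edges are empty.

**Lemma 5.** *Let $v\in\mathbb Z^m$, $-1\le j\le J$ and $(v,j)\ne(v^*,0)$. In the window $|r-r_j|\le20$, the set $A_v^1\cup A^2_{v+o_j}$ is a possibly empty union of components of $Z_{I_v}$.*

**Proof.** Let $j\ne0$. If $v\to v+o_j$ is an edge, the two arcs are the halves of the U-turn on the side of $r_0$. Otherwise $j\notin I_v$, and each arc is empty or a full line in the window.

Let $j=0$. An isolated vertex has no arcs. Otherwise, types of equal sign give the halves of one U-turn, and types of opposite sign give the halves of one line. □

Place the arcs and the turning places in $\mathbb R^m$:
$$\begin{aligned}
\mathcal A_1&=\bigcup_v\big(Pv+\Lambda(A_v^1)\big)\ \cup\ \{\rho\ge r_*+2\},\\
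\mathcal A_2&=\bigcup_v\big(Pv+c(r_0)+\Lambda(A_v^2)\big),\\
\mathcal C&=\bigcup_v\bigcup_{j\in I_v}\big(Pv+\Lambda(\{r_j\}\times[-2,2])\big).
\end{aligned}$$
Let $\Omega=\{y:\|y\|_\infty\le100R/P,\ \rho(y)\le r_*\}$ and $\omega=\min\{1,\operatorname{dist}_\infty(\cdot,\Omega)\}$. All placed arcs, and their translates by $\pm c(t)$, have sup norm below $30R/P$. Define
$$\begin{aligned}
\lambda_i&=\max\{0,\ 2-4\operatorname{dist}_\delta(\cdot,\mathcal A_i)\},\\
\mu&=\max\{\min(|\kappa_2|,2)-1,\ 1-\operatorname{dist}_\delta(\cdot,\mathcal C)\},\\
\tau_1&=(1-\omega)(\kappa_1+\mu)+\omega\,(r_*+\operatorname{clip}(\varsigma-1)),\\
\tau_2&=(1-\omega)\kappa_1+\omega\,r_*.
\end{aligned}$$
Let $n(y)=\operatorname{clip}(\nu(y)/\delta)$ if $\rho(y)\ge0$, and $n(y)=\operatorname{clip}(\nu(\bar y)/\delta)$ otherwise. Within $\operatorname{dist}_\delta$-distance $1/2$ of an arc, $n$ equals the $\nu$-displacement from that arc divided by $\delta$. Finally, set
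$$\Phi_1=(\lambda_1-1,\ \tau_1,\ \lambda_1n),\qquad\Phi_2=(-\lambda_2,\ \tau_2,\ -\lambda_2n).$$
Both $\lambda_i$ vanish on $\{|\rho|\le10\}$. Hence $\Phi_1,\Phi_2:\mathbb R^m\to\mathbb R^m$ are $O(P^2)$-Lipschitz, with norm at most $P/2+O(1)$.

**Proposition 2.** *If $\Phi_1(b)\approx\Phi_2(a)$, $t\approx\tau_1(b)$ and $a-b=c(t)+O(\delta/P)$, then $\lfloor b/P\rfloor=v^*$.*

**Proof.** The first hypothesis reads
$$\lambda_1(b)+\lambda_2(a)\approx1,\qquad\tau_1(b)\approx\tau_2(a),\qquad\lambda_1(b)n(b)+\lambda_2(a)n(a)\approx0.\tag{4}$$

*The exit.* Suppose $\lambda_1(b)>0$ and $\rho(b)\ge r_J+50$. Either $\omega(b)=1$, or $b$ is within $1/2$ of the origin's arc $u=1$, where $\kappa(b)\approx(\rho(b),\varsigma(b))$. In both cases
$$t>r_J,\qquad\tau_1(b)-\tau_2(b)\approx\operatorname{clip}(\varsigma(b)-1).$$
Thus $c(t)=0$, $a=b+O(\delta/P)$ and $\lambda_2(a)=0$. Now (4) gives $\varsigma(b)\approx1$ and $\nu(b)/\delta\approx0$. These imply $\operatorname{dist}_\delta(b,\mathcal A_1)\approx0$ and $\lambda_1(b)\approx2$, contradicting (4).

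*Common coordinates.* By (4) and the preceding case, either $b$ is within $1/2$ of an arc of $\mathcal A_1$, or $a$ is within $1/2$ of an arc of $\mathcal A_2$. That point lies in $P\mathbb Z^m+\Lambda(r,u)+O(\delta)$, with $|u|\le3/2$ and $r_{-1}\le r\le r_J+50$. It belongs to $\Omega$, and $|\mu|\le1$, so $|t-r|\le2$.

The other point also belongs to $\Omega$, and has $\rho\le r_J+51$. If $b$ is near an arc, this follows from $c\le0$. If $a$ is near the arc of a vertex $v$ with incoming type $j'$, then $c(t)$ lies between $c(r_0)$ and $c(r_{j'})$. Consequently
$$Pv+c(r_0)-c(t)\le P\max\{v,\ v-o_{j'}\}\le0,$$
which gives $\rho(b)\le r+o(1)$.

Lemma 4 and (4) now yield
$$\kappa(a)\approx\kappa(b)\approx(r,u),\qquad\mu(b)\approx0.\tag{5}$$

*Away from the stations.* Suppose $|r-r_j|\ge10$ for every station. Then $\operatorname{dist}_\delta(b,\mathcal C)\ge2$, since otherwise Lemma 4 would put $\kappa_1(b)$ within 3 of a station. So (5) gives $|u|\approx1$.

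In this range, all arcs $A^1_v$ lie on $u=\operatorname{sgn}(r-r_0)$ and all arcs $A^2_v$ lie on the opposite line. By (5), only one of $\lambda_1(b),\lambda_2(a)$ can be positive. By (4), the corresponding point has $n\approx0$. Its distance to its arc is therefore $\approx0$, so its $\lambda_i$ is $\approx2$. This contradicts (4).

*Near a station.* We are left with $|r-r_j|<10$ for some $j$, so $c(t)=c(r_j)$. For some $v\in\mathbb Z^m$,
$$b-Pv=\Lambda(r,u)+O(\delta),\qquad a-P(v+o_j)-c(r_0)=b-Pv+O(\delta/P).$$
The first and third relations in (4) give $\nu(b-Pv)/\delta\approx0$. Up to $O(1/P)$, the values $\lambda_1(b)$ and $\lambda_2(a)$ are therefore given by the planar sup distances from $(r,u)$ to $A_v^1$ and $A^2_{v+o_j}$.

Likewise $\mu_{I_v}(r,u)\approx\mu(b)\approx0$, so $(r,u)$ is within $O(1/P)$ of a component of $Z_{I_v}$. If $(v,j)\ne(v^*,0)$, Lemma 5 makes $\lambda_1(b)+\lambda_2(a)$ either $\approx0$ or at least $2-o(1)$. Both contradict (4). Hence $v=v^*$. □

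**Step 4: The game.** Let $\eta=P^{-4}$ and $\epsilon=1/(RP)$. Define
$$\Theta y=(y_1,\mathbf 1^Ty,y_3,\dots,y_m),\qquad g(w)=\tfrac12c(w_2)+\eta\,\Theta^{-1}w.$$
Let $X_1=X_2$ be the unit ball of $\mathbb R^{m+1}$, and let $X_3=[-1,1]^m$. For $i=1,2$, let $w^i$ be $P$ times the first $m$ entries of $x_i$. Set
$$h_1=\epsilon g(w^1),\qquad h_2=-\epsilon g(w^2),\qquad h_3=\epsilon R\,\Xi^{-1}x_3.$$
These data do not depend on $\pi$.

Mollify $\Phi_i$ at radius $P^{-3}$ to obtain a smooth map $\tilde\Phi_i\approx\Phi_i$. The unit vector field
$$U_i=\Big(\tilde\Phi_i/P,\ \sqrt{1-\|\tilde\Phi_i/P\|^2}\Big)$$
is smooth and $O(P)$-Lipschitz. Define
$$\ell_i(x_i,s)=-\frac\epsilon P\langle U_i(s/\epsilon),x_i\rangle\quad(i=1,2),\qquad\ell_3(x_3,s)=\langle\Theta s,x_3\rangle,$$
and $f_i(x_i,z)=\ell_i(x_i,z-h_i(x_i))$.

For $i=1,2$, let $\psi_i=\xi_if_i/p_0$, where $\xi_i$ is Bernoulli with mean $p_0=(\epsilon/P)^2$. Then $\mathbb E\|q_i\|^2=1$. Let $\psi_3=f_3$. The maps $h_i$ are $O(1)$ in size, and $h_i,F_i$ are $O(1)$-Lipschitz. Thus the game has the properties listed in Theorem 3, and linearity gives $G=\Delta$.

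**Proposition 3.** *If $\Delta(x)\le\epsilon P^{-6}$, then $\lfloor s_1(x)/(\epsilon P)\rfloor=v^*$.*

**Proof.** Put $t_i=w^i_2$ and
$$b=s_1(x)/\epsilon=R\,\Xi^{-1}x_3-g(w^2),\qquad a=s_2(x)/\epsilon=R\,\Xi^{-1}x_3+g(w^1).$$
For $i=1,2$ we have $\Delta_i(x)\ge\frac{\epsilon}{2P}\|x_i-U_i(s_i(x)/\epsilon)\|^2$. Hence $w^1\approx\Phi_1(b)$ and $w^2\approx\Phi_2(a)$. Next, let
$$\theta=\Theta s_3(x)/\epsilon=\tfrac12\Theta\big(c(t_1)-c(t_2)\big)+\eta(w^1-w^2).$$
Since $\Delta_3(x)=\epsilon\sum_k(|\theta_k|+\theta_k[x_3]_k)$,
$$|\theta_k|\le2\eta/P^2\quad\text{whenever }\ |[x_3]_k|\le\tfrac12\ \text{ or }\ \theta_k[x_3]_k\ge0.\tag{6}$$

Suppose $\|x_3\|_\infty>1/2$. Then $a$ and $b$ have sup norm at least $R/9$, so both are far from $\Omega$ and from every arc. Thus $c(t_1)=c(t_2)=0$, $\Xi b=Rx_3+o(1)$, and
$$\theta/\eta\approx\big(\lambda_1(b)-1,\ \operatorname{clip}(\varsigma(b)-1),\ \lambda_1(b)n(b)\big).$$
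If $|[x_3]_1|>1/2$, the first entry on the right is $\operatorname{sgn}[x_3]_1$, contradicting (6). Otherwise (6) gives $\lambda_1(b)\approx1$, which forces $\rho(b)>0$. An index $k\ge2$ with $|[x_3]_k|>1/2$ then has $\theta_k/\eta\approx\operatorname{sgn}[x_3]_k$, again contradicting (6).

Therefore $\|x_3\|_\infty\le1/2$ and $\|\theta\|_\infty\le2\eta/P^2$. Because $c$ is nondecreasing,
$$|\theta_2|=\tfrac12\|c(t_1)-c(t_2)\|_1+\eta|t_1-t_2|.$$
It follows that $c(t_1)-c(t_2)=O(\eta/P^2)$, and then that $w^1\approx w^2$. Moreover,
$$a-b=g(w^1)+g(w^2)=c(t_1)+O(\eta P),\qquad\eta P=\delta/P.$$
Proposition 2 applies with $t=t_1$. □

**Step 5: Counting oracle calls.** Arcs and turning places stay far from the boundaries of the cells $Pv+[0,P)^m$. Hence $U_1(b)$ is determined by one question at $\lfloor b/P\rfloor$, and $U_2(a)$ by one question at $\lfloor a/P\rfloor+o_J$. A call with $\xi_i=0$, or a call for player 3, needs no question. So $K$ rounds of any learning rule can be simulated with an expected number of questions at most
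$$2Kp_0\le\frac{2S^{m+2}}{(P^4Sd^3)^2}=o(2^d/d).$$

Pick $k\le K$ uniformly and output $\lfloor s_1(x_k)/(\epsilon P)\rfloor$. By Lemma 3 and Proposition 3, $\Delta(x_k)>\epsilon P^{-6}$ with probability at least $\frac12-o(1)$. Some good $\pi$ therefore has
$$\mathbb E[\mathrm{NR}_K]\ge\frac{K\epsilon}{3P^6}=\frac{K}{3SP^9d^3}.$$
Since $S\le2K^{1/(m+2)}$, $P=O(d^2)$ and $d=O(\log K)$, Theorem 3 follows. □

## 5 Conclusions

Players in any convex stochastic aggregative game satisfying Assumptions 1–4 can achieve Nash regret $O(K^{(m+1)/(m+2)})$ together with cost regret $O(\sqrt K)$. For $m\ge3$, no learning rule has a smaller Nash regret exponent. We have not proved optimality for $m\le2$. For smooth costs that are nonlinear in the player's own strategy, the variational regret exponent for $m\ge3$ is located only between $1-\frac1{m+2}$ and $1-\frac1{2m+4}$.
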